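# On sharp adaptive confidence balls in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $L_2$-confidence balls that have a prescribed level on a Besov class $\mathcal F^*$ and are small on its Besov subclasses. Known constructions are optimal up to a constant factor. We show that this factor can be made $1+o(1)$: one ball asymptotically minimizes the maximal expected diameter on all Besov subclasses at once, and we identify the minimum. We also solve the corresponding problem for the quantiles of the diameter.

**Key words:** Adaptive confidence sets, exact asymptotics, Besov classes, nonparametric regression

## 1 Introduction

Suppose that a function $f:[0,1]\to\mathbf R$ is observed with noise,
$$y_i=f(i/N)+w_i,\qquad i=1,\dots,N,\tag{1}$$
where the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ and $\sigma_w$ is known. We want an $L_2$-ball that contains $f$ with probability $1-\alpha$ whenever $f$ lies in a given Besov class $\mathcal F^*=\mathcal F(s^*,p^*,q^*,L^*)$. It should shrink when $f$ lies in a smaller class $\mathcal F$.

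Juditsky and Lambert-Lacroix [11] found the order of the best diameter. It is the larger of the rate of estimation on $\mathcal F$ and the rate of testing on $\mathcal F^*$, and their Theorem 1 gives one ball that attains it for all $\mathcal F$. Related results are due to Li [12], Baraud [1], Cai and Low [6], Robins and van der Vaart [17], and Bull and Nickl [5]. All of them determine the size up to a constant factor. Nickl and Szabó [15] obtain exact asymptotic coverage for self-similar functions, but leave the minimax constant aside.

The closest exact result known to us is that of Beran and Dümbgen [2]. Their center attains Pinsker's bound on certain ellipsoids, and their squared radius is an estimate of the risk plus a term of order $N^{-1/2}$. This yields an exact constant when the risk dominates that term.

Exact constants are classical for estimation [16, 7, 18] and for testing [8, 10]. Here we obtain them for adaptive confidence balls, where the two problems interact.

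### 1.1 Problem statement

Along with (1) we consider the white noise model, written in a wavelet basis:
$$Y=f+\sigma\xi,\qquad \sigma=\sigma_w/\sqrt N .\tag{2}$$
Here $\xi$ is a sequence of independent standard normal variables. We write $\|\cdot\|$ for the $L_2$-norm. As in [11], procedures may be randomized. We fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$.

**Definition 1 (Confidence ball)** *A random closed $L_2$-ball $\mathcal B$ is a confidence ball if $P_f(f\in\mathcal B)\ge1-\alpha$ for all $f\in\mathcal F^*$. If $\tau$ is its diameter, its mean size and its quantile size on $\mathcal F$ are*
$$D(\mathcal B,\mathcal F)=\sup_{f\in\mathcal F}E_f\tau,\qquad D_\gamma(\mathcal B,\mathcal F)=\inf\Big\{t:\sup_{f\in\mathcal F}P_f(\tau>t)\le\gamma\Big\}.$$

**Definition 2 (Sharp adaptive confidence ball)** *Confidence balls $\hat{\mathcal B}_N$ are sharp adaptive for $D$ if, for every Besov class $\mathcal F\subseteq\mathcal F^*$,*
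$$\frac{D(\hat{\mathcal B}_N,\mathcal F)}{\inf_{\mathcal B}D(\mathcal B,\mathcal F)}\to1 .$$
*The infimum is over all confidence balls, including those tailored to $\mathcal F$. The definition for $D_\gamma$ is the same.*

Adaptivity in order, as proved in [11], means that this ratio stays bounded.

### 1.2 Result summary

The answer involves three quantities, all defined in model (2).

* The minimax risk is $\varphi_N(\mathcal F)^2=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2$.
* The separation radius $\rho_N(\alpha,\gamma)$ is the infimum of the $\rho$ for which some test of $f=0$ has level $\gamma$ and power at least $1-\alpha$ on $\{g\in\mathcal F^*:\|g\|\ge\rho\}$.
* Call a statistic $r(Y)\in[0,\infty]$ an *$(m,\alpha)$-rule* if $P_g(r^2\ge m^2+\|g\|^2)\ge1-\alpha$ for all $g\in\mathcal F^*$. Then $G_N(m,\alpha)$ is the infimum of $E_0r$ over these rules. It does not involve $\mathcal F$.

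We prove that sharp adaptive balls exist for both criteria, and that
$$\inf_{\mathcal B}D(\mathcal B,\mathcal F)\sim2G_N(\varphi_N(\mathcal F),\alpha),\qquad \inf_{\mathcal B}D_\gamma(\mathcal B,\mathcal F)\sim2\sqrt{\varphi_N(\mathcal F)^2+\rho_N(\alpha,\gamma)^2}.\tag{3}$$
Throughout, $\sim$ means that the ratio tends to 1.

In model (2) this holds for all $s^*>1/p^*$, which is the range of [11]. In model (1) we also need $s^*>1/4$, which is automatic if $p^*\le4$. We do not treat model (1) with $1/p^*<s^*\le1/4$, where the error of interpolation between design points is not negligible.

## 2 Besov functional family

We fix an orthonormal wavelet basis of $L_2[0,1]$, with one function at level $-1$ and $2^j$ functions $\psi_{jk}$ at each level $j\ge0$. We assume that $\psi_{jk}\in C^1$, that $|\psi_{jk}|\le C2^{j/2}$ and $|\psi_{jk}'|\le C2^{3j/2}$, and that $\psi_{jk}$ is supported within distance $C2^{-j}$ of $k2^{-j}$, modulo 1. Smooth periodized Daubechies wavelets qualify.

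We identify $f$ with its coefficients $(\beta_{jk})$ and write $f_S$ for its restriction to a set $S$ of indices. For $1\le p,q\le\infty$, $s>1/p$ and $L>0$, the class $\mathcal F(s,p,q,L)$ consists of the $f$ with
$$\|f\|_{spq}=|\beta_{-1}|+\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\big\|_q\le L .$$
It is convex and compact. It is preserved by decreasing the moduli of coefficients, changing their signs, and permuting them within levels. The inclusion $\mathcal F\subseteq\mathcal F^*$ forces $s\ge s^*$.

"Uniformly in $\mathcal F$" refers to classes $\mathcal F\subseteq\mathcal F^*$ with $(s,1/p,1/q,L)$ in an arbitrary fixed compact set of admissible parameters.

Put $\bar p=\min(p,2)$ and $s'=s+1/2-1/\bar p$. The conditions $s>1/p$ and $p\ge1$ give $s'>s/2$. On $\mathcal F$ we have
$$\|\beta_{j\cdot}\|_2\le\|\beta_{j\cdot}\|_{\bar p}\le L2^{-js'}.\tag{4}$$
By [7],
$$\varphi_N(\mathcal F)^2\asymp\sigma^2n_{\mathcal F},\qquad n_{\mathcal F}=\sigma^{-2/(2s+1)}.\tag{5}$$
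The proofs use only the lower bound in (5). It is uniform in $\mathcal F$, since $\mathcal F$ contains a cube of dimension $\asymp n_{\mathcal F}$ and side $\asymp\sigma$.

Let $\bar p_*,s'_*$ be the values of $\bar p,s'$ for $\mathcal F^*$, and set
$$\kappa=s'_*+\frac1{2\bar p_*},\quad j^*=\Big\lfloor\frac{\log_2(1/\sigma)}{\kappa}\Big\rfloor,\quad d=2^{j^*},\quad \nu=\sigma d^{1/4},\quad s_c=s^*+s'_*=2\kappa-\tfrac12 .$$
Thus $\nu\asymp d^{-s_c/2}$ is the rate of testing on $\mathcal F^*$. For an integer $M$, the *window* $W$ is the set of indices $(j,k)$ with $|j-j^*|\le M$.

## 3 Lower bound for confidence set estimation

We first describe $G_N$ and $\rho_N$.

**Proposition 1**

1. *We have $\rho_N(\alpha,\gamma)\asymp\nu$, and $G_N(m,\alpha)\asymp m+\nu$ uniformly in $m\ge0$. Moreover $G_N(m,\alpha)\ge(1-\alpha)m$, and the ratio of the two sides tends to 1 if $m/\nu\to\infty$.*
2. *The function $G_N$ is nondecreasing and 1-Lipschitz in $m$. For $\alpha,\alpha'$ in a compact subset of $(0,1)$, $|G_N(m,\alpha)-G_N(m,\alpha')|\le C|\alpha-\alpha'|(m+\nu)$.*
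3. $\lim_{\delta\to0}\limsup_{N}\rho_N(\alpha-\delta,\gamma-\delta)/\rho_N(\alpha+\delta,\gamma+\delta)=1$.

For Sobolev and Hölder classes $\rho_N$ is explicit. The next formula is of the kind found in [8, 10], and we prove it for completeness. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**Proposition 2** *If $p^*,q^*\ge2$, then $\rho_N(\alpha,\gamma)^2\sim\omega(z_\alpha+z_\gamma)$, where*
$$\omega(u)=\max\Big\{\sum_{j\ge0}v_j:\ v_j\ge0,\ \ \|(2^{js^*}\sqrt{v_j})_j\|_{q^*}\le L^*,\ \ \sum_j\frac{v_j^2}{2^{j+1}\sigma^4}\le u^2\Big\}.$$

The lower bound is as follows.

**Proposition 3** *Consider model (2), or model (1) with $s^*>1/4$. Uniformly in $\mathcal F$,*
$$\inf_{\mathcal B}D(\mathcal B,\mathcal F)\ge(2-o(1))\,G_N(\varphi_N(\mathcal F),\alpha),$$
$$\inf_{\mathcal B}D_\gamma(\mathcal B,\mathcal F)\ge(2-o(1))\sqrt{\varphi_N(\mathcal F)^2+\rho_N(\alpha,\gamma)^2}.$$

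## 4 Sharp adaptive confidence ball

If $\xi'$ is an independent copy of $\xi$ and $t>0$, then $Y+t\sigma\xi'$ and $Y-\sigma\xi'/t$ are independent. Given $\varepsilon>0$, we can therefore split $Y$ into four independent observations of the same signal. These are a *main copy* $X$ with noise level $(1+\varepsilon)\sigma$, and *auxiliary copies* $X',X'',X'''$ with noise level $\sigma_1=C_\varepsilon\sigma\ge\sigma$.

The algorithm uses three tools from Section 5:

* an estimator $\tilde f$ whose loss is essentially at most $\varphi_N(\mathcal F)$ on every $\mathcal F$ (Lemma 6);
* estimates $\hat m(a)$ of $\|(f-a)_{W^c}\|$ and $\hat n(a)$ of $\|f-a\|$, computed from $X',X''$ (Lemma 1);
* a cleaning step, which returns an event $\mathcal A$ and a vector $Z$ (Lemma 7).

The constants $M,K,C_1,\Lambda$ depend on $\varepsilon$ but not on $N$ or $\mathcal F$. They are fixed in Section 5.

**Algorithm 1** Put $\alpha'=\alpha-4\varepsilon$. Take an $(m,\alpha')$-rule $r_m$ for each positive multiple $m$ of $\varepsilon\nu$.

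1. In model (1), convert the data to a sequence by Lemma 3(a). Split the sequence into copies.
2. Compute $\tilde f=\tilde f(X)$. Apply the same estimator to $X$ with $X_W$ replaced by pure noise, set the window coefficients of the result to zero, and call it $\tilde f^\circ$. Let $m$ be the least multiple of $\varepsilon\nu$ with $m\ge\hat m(\tilde f^\circ)+\varepsilon\nu$.
3. Clean $X_W/((1+\varepsilon)\sigma)$ to obtain $(\mathcal A,Z)$. Extend $Z$ outside $W$ by independent standard normal variables.
4. (a) If $\mathcal A$ occurs and $m\le\Lambda\nu$, output the ball with center $\tilde f^\circ$ and radius
$$R=(1+\varepsilon)^2\min\{r_m(\sigma Z),\,m+K\nu\}+3\varepsilon\nu .$$
(b) Otherwise output the ball with center $\tilde f$ and radius $R=\chi\,(\hat n(\tilde f)+C_1\nu)$. Here $\chi\in\{0,1\}$ is independent of everything else, and $P(\chi=0)=\alpha'$.

**Comments:** When the testing term matters, it comes from the window, while the estimation error comes from much lower levels. The two errors are therefore orthogonal. The difficulty is that a function in $\mathcal F$ may still have a few large coefficients in the window, and a rule that is optimal under pure noise need not tolerate them. The cleaning step erases them while preserving the coverage on $\mathcal F^*$.

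The coin $\chi$ produces the factor $1-\alpha$ in the mean size and can be omitted for $D_\gamma$. The algorithm uses nearly minimax estimators and nearly optimal rules, and we make no claim of computational efficiency.

**Theorem 1** *Let $1\le p^*,q^*\le\infty$ and $s^*>1/p^*$. Consider model (2), or model (1) with $s^*>1/4$. With suitable rules and $\varepsilon=\varepsilon_N\to0$, Algorithm 1 yields balls $\hat{\mathcal B}_N$ and $\hat{\mathcal B}_N^\gamma$, not depending on $\mathcal F$, with the following properties.*

1. *Both are confidence balls of level $1-\alpha$ on $\mathcal F^*$.*
2. *The ball $\hat{\mathcal B}_N$ is sharp adaptive for $D$. Uniformly in $\mathcal F$,*
$$D(\hat{\mathcal B}_N,\mathcal F)\sim\inf_{\mathcal B}D(\mathcal B,\mathcal F)\sim2G_N(\varphi_N(\mathcal F),\alpha).$$
3. *The ball $\hat{\mathcal B}_N^\gamma$ is sharp adaptive for $D_\gamma$. Uniformly in $\mathcal F$,*
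$$D_\gamma(\hat{\mathcal B}_N^\gamma,\mathcal F)\sim\inf_{\mathcal B}D_\gamma(\mathcal B,\mathcal F)\sim2\sqrt{\varphi_N(\mathcal F)^2+\rho_N(\alpha,\gamma)^2}.$$

**Comment:** Part 2 replaces the constant in the adaptivity statement of [11] by $1+o(1)$. By (5) and Proposition 1 there are three regimes.

* If $s<s_c$, the optimal mean and quantile sizes are asymptotically $2(1-\alpha)\varphi_N(\mathcal F)$ and $2\varphi_N(\mathcal F)$.
* If $s>s_c$, they are asymptotically $2G_N(0,\alpha)$ and $2\rho_N(\alpha,\gamma)$.
* If $s=s_c$, both estimation and testing contribute to the constant in (3).

The exact asymptotics of $\varphi_N(\mathcal F)$ are known from [16, 7, 18].

## 5 Proof of Theorems

We fix a small $\varepsilon>0$, and all claims are made for $N$ large enough. The constants $C$ do not depend on $\varepsilon$ or $N$, while $C_\varepsilon$ may depend on $\varepsilon$. We write $\ell=\log(1/\sigma)$ and $\varphi=\varphi_N(\mathcal F)$.

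Put $\delta_N=0$ in model (2) and $\delta_N=CN^{-\min(s'_*,1)}\log N$ in model (1). Then $\delta_N=o(\nu)$. Indeed, $\delta_N=o(\sigma)$ if $s'_*>1/2$. Otherwise $p^*>2$ and $\nu\asymp N^{-2s^*/(4s^*+1)}$, and we use $s^*>1/4$.

To prove a statement uniformly in $\mathcal F$, we let $\mathcal F$ vary with $N$ and pass to subsequences. It then suffices to treat the cases $\varphi/\nu\to\infty$ and $\varphi=O(\nu)$. In the second case (5) gives $s\ge s_c-o(1)$. By (4) and $s'>s/2$ it follows that
$$\sup_{f\in\mathcal F}\|f_W\|=o(\nu)\qquad\text{if }\varphi=O(\nu).\tag{6}$$

### 5.1 Proof of Proposition 1

The first lemma adapts the loss estimate of [11].

**Lemma 1** *Let $X',X''$ be auxiliary copies with signal $\bar f$, where $\|\bar f-f\|\le\delta_N$ and $f\in\mathcal F^*$. If $M=M(\varepsilon)$ is large enough, the following hold.*

*(a) There is a set $I\supseteq W$, determined by $X'$, with $E|I|\le C_\varepsilon d$ and $E\|f_{I^c}\|^2\le\varepsilon^3\nu^2$.*

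*(b) For each $a\in L_2$ there are nonnegative statistics $\hat m(a),\hat n(a)$ such that*
$$E\big(\hat m(a)-\|(f-a)_{W^c}\|\big)^2\le\varepsilon^3\nu^2,\qquad E\big(\hat n(a)-\|f-a\|\big)^2\le\varepsilon C_1^2\nu^2,$$
*where $C_1=C_1(\varepsilon)\ge1$.*

**Proof:** Put $\lambda_j=4\sqrt{j-j^*}$. Let $I$ consist of all indices with $j\le j^*+M$, and of those higher indices for which $|X'_{jk}|>\lambda_j\sigma_1$. By (4),
$$\sum_k|\beta_{jk}/\sigma|^{\bar p_*}\le C\sqrt d\;2^{-\bar p_*s'_*(j-j^*)}.\tag{7}$$
Hence only $O(\sqrt d)$ indices above the window have $|\bar f_{jk}|>2\sigma$. Any other index above the window enters $I$ with probability at most $2e^{-\lambda_j^2/8}$. Therefore
$$E|I\setminus W|\le3\cdot2^{-M}d+O(\sqrt d).$$

Next, $\bar f_{jk}^2\,P(|X'_{jk}|\le\lambda_j\sigma_1)\le4\min(\bar f_{jk}^2,\lambda_j^2\sigma_1^2)$. This is trivial if $|\bar f_{jk}|\le2\lambda_j\sigma_1$, and follows from Chebyshev's inequality otherwise. With (7) we get
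$$E\|f_{I^c}\|^2\le C_\varepsilon\nu^2\sum_{i>M}i\,2^{-\bar p_*s'_*i}+C\delta_N^2,$$
where $C_\varepsilon$ does not depend on $M$. This proves (a).

For a finite set $S$ put $U=\|(X''-a)_S\|^2-|S|\sigma_1^2$, $\tilde m_S=\sqrt{U_+}$ and $\mu=\|(\bar f-a)_S\|$. Then $U$ has mean $\mu^2$ and variance $2|S|\sigma_1^4+4\mu^2\sigma_1^2$. Also
$$(\tilde m_S-\mu)^2\le\min\{|U-\mu^2|,\ (U-\mu^2)^2/\mu^2\}.$$
We use the first bound if $\mu^2\le\sigma_1^2\sqrt{|S|}$ and the second otherwise. This gives $E(\tilde m_S-\mu)^2\le6\sigma_1^2\sqrt{|S|}$. Now define
$$\hat m(a)^2=\tilde m_{I\setminus W}^2+\|a_{I^c}\|^2,\qquad \hat n(a)^2=\tilde m_I^2+\|a_{I^c}\|^2 .$$
By the triangle inequality, the error of each is at most that of the corresponding $\tilde m$, plus $\delta_N+\|f_{I^c}\|$. So (b) holds for large $M$. ∎

The next lemma uses the orthogonal expansion of a permutation mixture. See [9] for a general study of such mixtures.

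**Lemma 2** *Let $1+a_i$ and $1+a_i'$, $i\le n$, be probability densities with respect to a probability measure $\mu$. Draw independent variables with densities $1+a_i$ and permute them uniformly at random. Let $P$ be the resulting law, and define $P'$ likewise. With norms in $L_2(\mu)$, put*
$$\Delta=\sum_i\|a_i-a_i'\|,\qquad H=\max\Big(\sum_i\|a_i\|,\sum_i\|a_i'\|\Big).$$
*Then $\|P-P'\|_{TV}\le\sqrt{e/n}\;\Delta\exp(eH^2/n)$.*

**Proof:** Write $(n)_k=n!/(n-k)!$, so that $(n)_k\ge(n/e)^k$. The density of $P$ is
$$\sum_{S\subseteq\{1,\dots,n\}}\frac1{(n)_{|S|}}\sum_{\iota}\prod_{i\in S}a_{\iota(i)}(x_i),$$
where $\iota$ runs over the injections of $S$ into $\{1,\dots,n\}$. The $a_i$ and $a_i'$ are centered, so terms with different $S$ are orthogonal. By telescoping, the terms of $P$ and $P'$ for a set of size $k$ differ in norm by at most $k\Delta H^{k-1}/(n)_k$. With $y=eH^2/n$, the squared $L_2$-distance between the densities is thus at most
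$$\sum_{k=1}^n\binom nk\frac{k^2\Delta^2H^{2k-2}}{(n)_k^2}\le\frac{e\Delta^2}n\sum_{k\ge1}\frac{k\,y^{k-1}}{(k-1)!}\le\frac{e\Delta^2}n\,e^{2y}.\qquad∎$$

For $\theta\in\mathbf R^W$, let $Q_\theta$ be the law of $\theta+\xi_W$ after independent random sign changes and uniform permutations within levels. A $\mathcal N(u,1)$ variable with a random sign has density $1+h_u$ with respect to $\mathcal N(0,1)$, where $h_u(x)=e^{-u^2/2}\cosh(ux)-1$. In $L_2(\mathcal N(0,1))$,
$$\|h_u\|=(\cosh u^2-1)^{1/2}\le u^2e^{u^2/2}.\tag{8}$$

*Parts 1 and 2.* Let $\theta$ be supported on level $j^*$. If $p^*\ge2$, let all its $d$ entries equal $cd^{-1/4}$. If $p^*<2$, let $\lfloor\sqrt d\rfloor$ entries equal $c$ and the rest vanish. For small $c$ we have $\sigma\theta\in\mathcal F^*$ and $\|\sigma\theta\|\ge c\nu/2$. By Lemma 2 and (8), $\|Q_\theta-Q_0\|_{TV}\le Cc^2$. Hence $\rho_N(\alpha,\gamma)$ and $G_N(m,\alpha)$ are at least a constant times $\nu$. Coverage at $g=0$ gives $G_N(m,\alpha)\ge(1-\alpha)m$.

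For the upper bounds apply Lemma 1 with $\varepsilon=1/2$. Thresholding $\hat n(0)$ shows that $\rho_N\le C\nu$. For $0<\eta<\alpha$, let $r=0$ with probability $\alpha-\eta$, and $r=m+\hat n(0)+C\nu/\sqrt\eta$ otherwise. This is an $(m,\alpha)$-rule, so
$$G_N(m,\alpha)\le(1-\alpha+\eta)m+C\nu/\sqrt\eta .$$
This proves part 1.

Monotonicity in $m$ is clear. If $r$ is an $(m,\alpha)$-rule, then $r+t$ is an $(m+t,\alpha)$-rule, which gives the Lipschitz bound in $m$. Mixing two rules shows that $G_N$ is convex in $\alpha$. Together with part 1 this gives the Lipschitz bound in $\alpha$.

*Part 3.* Take $\rho>\rho_N(\alpha+\delta,\gamma+\delta)$. For small $\delta$ we have $\rho\ge c\nu$, with $c$ independent of $\delta$. Apply the corresponding test to $X/(1+\varepsilon)$. It has level $\gamma+\delta$, and error of the second kind at most $\alpha+\delta$ at every $g\in\mathcal F^*$ with $\|g\|\ge(1+\varepsilon)\rho$. We improve both errors using the auxiliary copies.

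Let $\Omega$ be the event that $\|X''_I\|^2/\sigma_1^2$ exceeds the upper $u$-quantile of $\chi^2_{|I|}$. Then $P_0(\Omega)=u$, and $\Omega$ is independent of $X$. For $g$ as above and small $\varepsilon$, Lemma 1(a) shows that with probability at least $1/2$,
$$\|g_I\|\ge c\nu/2\quad\text{and}\quad d\le|I|\le C_\varepsilon d .$$
The noncentrality is then at least $\mu\sqrt{2|I|}$, with $\mu=\mu(\varepsilon)>0$. By the central limit theorem, $P_g(\Omega)\ge v:=\Phi(\mu-z_u)/3$. Note that $v/u\to\infty$ as $u\to0$.

Put $w=2u/\gamma$ and $\delta=u/2$, with $u$ so small that $\alpha v\ge w+u$. The new test accepts outright with probability $w$. Otherwise it rejects when the old test rejects or $\Omega$ occurs. Its two errors are at most
$$(1-w)(\gamma+\delta+u)\le\gamma-\delta,\qquad w+(\alpha+\delta)(1-v)\le\alpha-\delta .$$
Thus $\rho_N(\alpha-\delta,\gamma-\delta)\le(1+\varepsilon)\rho_N(\alpha+\delta,\gamma+\delta)$, and monotonicity in $\delta$ finishes the proof. ∎

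### 5.2 Proof of Proposition 2

Let $V$ be the set of $v\ge0$ satisfying the Besov constraint in the definition of $\omega$. It is convex because $q^*\ge2$. For $g\in\mathcal F^*$, the vector $v(g)$ of level energies lies in $V$ because $p^*\ge2$. Put
$$(v,w)=\sum_j\frac{v_jw_j}{2^{j+1}\sigma^4},\qquad|v|^2=(v,v),\qquad u=z_\alpha+z_\gamma .$$
We have $\omega(u)\ge c\nu^2$, and $\omega(tu)\le t\,\omega(u)$ for $t\ge1$. Take $M$ large. Then every $v\in V$ has mass at most $\varepsilon\nu^2$ above the window. By the Cauchy–Schwarz inequality, the same holds below the window if $|v|\le u$.

For the lower bound, let $v$ be the restriction to the window of a maximizer for $\omega((1-\varepsilon)u)$. Give $g$ the coefficients $\pm\sigma\theta_j$ with independent signs, where $\theta_j^2=v_j/(2^j\sigma^2)=O(d^{-1/2})$. Then $g\in\mathcal F^*$. Under $P_0$ the log-likelihood ratio is
$$\sum_{j,k}\big(\log\cosh(\theta_j\xi_{jk})-\theta_j^2/2\big).$$
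It is asymptotically $\mathcal N(-|v|^2/2,|v|^2)$. By the Neyman–Pearson lemma, every test of level $\gamma$ has average error of the second kind at least $\Phi(z_\gamma-|v|)-o(1)>\alpha$. So $\rho_N^2\ge(1-\varepsilon)\omega(u)-2\varepsilon\nu^2$.

For the upper bound, let $V_1$ be the convex set of $v\in V$ supported on the window with $\sum v_j\ge(1+\varepsilon)\omega(u)+\varepsilon\nu^2$. If $V_1$ is nonempty, let $w$ be its point of least norm. Then $(v,w)/|w|\ge|w|\ge(1+\varepsilon)u$ on $V_1$. Put
$$T=\frac1{|w|}\sum_j\frac{w_j(\|Y_{j\cdot}\|_2^2-2^j\sigma^2)}{2^{j+1}\sigma^4}.$$
Under $g\in\mathcal F^*$, the difference $T-(v(g),w)/|w|$ is a sum of two terms. One does not depend on $g$ and is asymptotically $\mathcal N(0,1)$. The other is linear in $\xi$, with variance $O(d^{-1/2})$. Rejecting when $T>z_\gamma+\varepsilon u/2$ therefore gives errors below $\gamma$ and $\alpha$ whenever $v(g_W)\in V_1$, with margins independent of $M$.

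We also reject when $\sum_{j<j^*-M}\sum_k(Y_{jk}^2-\sigma^2)>\varepsilon\nu^2/2$. Against signals with energy at least $\varepsilon\nu^2$ below the window, this test has errors $O(2^{-M}\varepsilon^{-2})+o(1)$. Hence $\rho_N^2\le(1+\varepsilon)\omega(u)+3\varepsilon\nu^2$ for large $M$. ∎

### 5.3 Proof of Proposition 3

We first relate the two models, using the step function of [4].

**Lemma 3** *Let $s^*>1/4$.*

*(a) For $f\in\mathcal F^*$, the data (1) can be converted into $\bar f+\sigma\xi$, where $\|\bar f-f\|\le\delta_N$.*

*(b) If $f$ has no coefficients above level $j^*+M$, the data (1) can be simulated exactly from $f+\sigma\xi/(1+\varepsilon)$.*

**Proof:** Let $\bar f=f(i/N)$ on $((i-1)/N,i/N]$. Joining the partial sums of the $y_i/N$ by independent Brownian bridges gives a white noise observation of $\bar f$.

Let $f_j$ be the level $j$ part of $f$. If $2^j\le N$, then
$$\|f_j-\bar f_j\|\le N^{-1}\|f_j'\|\le C2^jN^{-1}\|\beta_{j\cdot}\|_2.\tag{9}$$
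If $2^j>N$, each wavelet support contains a bounded number of design points. Hence $\|(f_j(i/N))_i\|_{p^*}\le C2^{j/2}\|\beta_{j\cdot}\|_{p^*}$, and
$$\|\bar f_j\|\le CN^{-1/\max(p^*,2)}2^{-j(s^*-1/p^*)}.$$
Summing over $j$ and using (4) proves (a).

Since $\kappa>1/2$, we have $d=o(N)$. By (9), the map $A:f\mapsto N^{-1/2}(f(i/N))_i$ has norm at most $1+\varepsilon$ on the levels up to $j^*+M$. Apply $A$ to the observed coefficients at these levels, and add independent Gaussian noise with covariance $\sigma^2(\mathrm{Id}-AA^T/(1+\varepsilon)^2)$. The result has the law of $N^{-1/2}(y_i)_i$. ∎

We use two Gaussian inequalities. At noise level $\sigma_0$, the Cauchy–Schwarz inequality gives, for any event $\Omega$,
$$P_g(\Omega)\ge P_f(\Omega)^2\exp(-\|g-f\|^2/\sigma_0^2).\tag{10}$$
The second is the two-function form of Borell's reverse hypercontractive inequality [3]. Let $\xi_1=c\,\xi+\sqrt{1-c^2}\,\xi'$ with $0<c<1$. For measurable $u,v$ with values in $[0,1]$,
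$$E\,u(\xi)v(\xi_1)\ge\big(Eu(\xi)\,Ev(\xi_1)\big)^{1/(1-c)}.\tag{11}$$
The next lemma combines (11), a known tool for strong converses [13], with selection on a held-out copy, as in [14].

**Lemma 4** *Given estimators $\hat f_1,\dots,\hat f_{k_0}$, $\sigma_0>0$ and $H\ge1$, there is an estimator $\check f$ with the following property. If, for some $g\in L_2$, $t$ and $k$,*
$$P\big(\|\hat f_k(g+(1+\varepsilon)\sigma_0\xi)-g\|\le t\big)\ge e^{-H},$$
*then*
$$P\Big(\|\check f(g+\sigma_0\xi)-g\|>t+C_\varepsilon\sigma_0\sqrt{H+\log k_0}\Big)\le3e^{-H}.$$

**Proof:** Split the observation into $X$, with noise level $(1+\varepsilon/2)\sigma_0$, and $X'=g+\sigma'\xi'$, with $\sigma'\le C_\varepsilon\sigma_0$. Put
$$c=\frac{1+\varepsilon/2}{1+\varepsilon},\qquad b=e^{-2H/(1-c)},\qquad n=\lceil H/b\rceil .$$
Add fresh noise to $X$ to reach the level $(1+\varepsilon)\sigma_0$, and repeat this independently $n$ times. Applying each $\hat f_k$ to each result gives $nk_0$ candidates.

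Let $\pi(X)$ be the conditional probability that a given candidate from $\hat f_k$ lies within $t$ of $g$, and let $x=P(\pi(X)\le b)$. By (11), $bx\ge(xe^{-H})^{1/(1-c)}$, so $x\le e^{-H}$. Hence some candidate $a$ lies within $t$ of $g$, except with probability $x+e^{-nb}\le2e^{-H}$.

Let $\check f$ minimize $\|a'\|^2-2\langle a',X'\rangle$ over the candidates $a'$, and put $z=\sqrt{2(H+\log(nk_0))}$. Except with probability $e^{-H}$, all candidates satisfy $\langle a'-a,\xi'\rangle\le z\|a'-a\|$. Then
$$\|\check f-g\|^2-\|a-g\|^2\le2\sigma'z\big(\|\check f-g\|+\|a-g\|\big),$$
so $\|\check f-g\|\le t+2\sigma'z$. Finally, $\log n\le C_\varepsilon H$. ∎

Put $J=\lceil\log_2n_{\mathcal F}+\sqrt\ell\,\rceil$. Since $s+1/2\ge s^*+1/2>\kappa$, we have $J<j^*-M$. Let $\mathcal F^\circ$ be the set of $f\in\mathcal F$ that have no coefficients above level $J$ and satisfy $|\beta_{jk}|\le2\sigma\ell$ for all $j,k$.

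**Lemma 5** *There is a prior $\Pi$ on $\mathcal F^\circ$ under which every estimator based on $f+\sigma\xi/(1+\varepsilon)$ has loss greater than $\varphi_-:=(1+\varepsilon)^{-4}\varphi$ with probability at least $1-\varepsilon$.*

**Proof:** Suppose not, and take a finite $\sigma$-net of $\mathcal F^\circ$. By the minimax theorem, some randomized estimator has loss at most $\varphi_-$ with probability at least $\varepsilon/2$ at each point of the net. Apply (10), and then Lemma 4 with $H=\ell^2$. We obtain an estimator $\check f$ for the noise level $\sigma/(1+\varepsilon)^2$. At every point of $\mathcal F^\circ$, its loss is at most $\varphi_-+C_\varepsilon\sigma\ell$ with probability $1-o(\sigma^2)$.

Now let $f\in\mathcal F$ be observed at noise level $\sigma/(1+\varepsilon)^3$. Split the data into a main copy $X$ and an auxiliary copy $X'$. Put $t=\sigma\ell$ and
$$S=\{(j,k):j\le\ell^{3/2},\ |X'_{jk}|>t\}.$$
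With probability $1-o(\sigma^2)$, the noise in $X'$ is at most $t/2$ in modulus at all these levels. On that event, the part $f^\circ$ of $f$ lying outside $S$ and at levels $j\le J$ belongs to $\mathcal F^\circ$. Moreover, by (4),
$$|S|\le1+\sum_{j\ge0}\min\big(2^j,(2L/t)^{\bar p}2^{-j\bar ps'}\big)\le Ct^{-2/(2s+1)}=o(n_{\mathcal F}),$$
$$\|f-f_S-f^\circ\|^2\le(2t)^{2-\bar p}L^{\bar p}\sum_{j>J}2^{-j\bar ps'}+\sigma^2\le C\sigma^2n_{\mathcal F}\,\ell\,2^{-\bar ps'\sqrt\ell}+\sigma^2=o(\varphi^2).$$

Estimate $f_S$ by $X_S$. Estimate $f^\circ$ by applying $\check f$ to $X$, after replacing the coordinates in $S$ and above level $J$ by pure noise. Project the sum onto $\mathcal F$. By (5), the root mean square risk is at most $\varphi_-+o(\varphi)$.

On the other hand, scaling and the inclusion $\mathcal F\subseteq(1+\varepsilon)^3\mathcal F$ show that the minimax root risk at this noise level is at least $(1+\varepsilon)^{-3}\varphi$. This is a contradiction. ∎

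We turn to the proposition. Let a confidence ball have center $\hat f$ and radius $R$.

If $\varphi/\nu\to\infty$, Lemmas 3(b) and 5 give $P(R>\varphi_-)\ge1-\alpha-\varepsilon>\gamma$ under $\Pi$. Both bounds then follow from Proposition 1.

Now let $\varphi=O(\nu)$, so that $s\ge s_c-o(1)$, where $s_c>s^*$. On $\mathcal F^\circ$ we then have
$$\|f\|_{s^*p^*q^*}\le C\sigma\ell\,2^{J(s^*+1/2)}\to0 .$$
Put $\lambda=(1+\varepsilon)^2$. It follows that $f+g_W/\lambda\in\mathcal F^*$ for all $f\in\mathcal F^\circ$ and $g\in\mathcal F^*$.

We turn the ball into a rule. Given $Y=g+\sigma\xi$, split it into copies and draw $f$ from $\Pi$. Combine $X_W/\lambda$ with a simulated observation of $f$ outside the window. This gives an observation of $f+g_W/\lambda$ at noise level $\sigma/(1+\varepsilon)$. From it we simulate the data of the model, by Lemma 3(b) or by adding noise, and compute $(\hat f,R)$.

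Let $\mathbf e$ be a unit vector supported on $W$ of which $\hat f_W$ is a multiple. For fixed $g$, the part of $\hat f$ below the window is a randomized estimator of $f$, so Lemma 5 applies to it. Hence, with probability at least $1-\alpha-\varepsilon$,
$$R^2\ge\varphi_-^2+\|g_W/\lambda-\hat f_W\|^2\ge\lambda^{-4}\big(\varphi^2+\|g_W\|^2-\langle g,\mathbf e\rangle^2\big).$$
On this event,
$$\sqrt{\varphi^2+\|g\|^2}\le\lambda^2R+|\langle g,\mathbf e\rangle|+\|g_{W^c}\|.$$
The statistic $\langle X''',\mathbf e\rangle$ estimates $\langle g,\mathbf e\rangle$ with standard deviation $\sigma_1=o(\nu)$. By Lemma 1,
$$r=\lambda^2R+|\langle X''',\mathbf e\rangle|+\hat m(0)+2\varepsilon\nu$$
is therefore a $(\varphi,\alpha+3\varepsilon)$-rule.

When $g=0$, $R$ has the law of the radius under $\Pi$. Also, $r-\lambda^2R$ has mean at most $4\varepsilon\nu$, and exceeds $4\varepsilon\nu$ with probability at most $2\varepsilon$. Thus
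$$G_N(\varphi,\alpha+3\varepsilon)\le\lambda^2\sup_{f\in\mathcal F}E_fR+4\varepsilon\nu .$$

Suppose next that $\sup_{\mathcal F}P_f(R>t)\le\gamma$, and put $t'=\lambda^2t+4\varepsilon\nu$. Then $P_0(r>t')\le\gamma+2\varepsilon$. Since $P_0(r\ge\varphi)\ge1-\alpha-3\varepsilon$, we have $t'\ge\varphi$. The test that rejects when $r>t'$ has power at least $1-\alpha-3\varepsilon$ whenever $\varphi^2+\|g\|^2>t'^2$. Hence
$$t'^2\ge\varphi^2+\rho_N(\alpha+3\varepsilon,\gamma+2\varepsilon)^2 .$$
Letting $\varepsilon\to0$ and using Proposition 1 gives both bounds. ∎

### 5.4 Proof of Theorem 1

Exactly adaptive estimators over Besov classes are known [18]. We need a version that holds with high probability and tolerates a perturbation of size $\delta_N$.

**Lemma 6** *There is an estimator $\tilde f$ with values in $\mathcal F^*$ such that, uniformly in $\mathcal F$, for $f\in\mathcal F$ and $\|\bar f-f\|\le\delta_N$,*
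$$P\big(\|\tilde f(\bar f+(1+\varepsilon)\sigma\xi)-f\|>(1+\varepsilon)^4\varphi+\varepsilon\nu\big)\le3e^{-\ell^2}.$$

**Proof:** Consider the Besov classes whose parameters $s,1/p,1/q,\log L$ are multiples of $1/N$ of modulus at most $N$. Truncate them to the levels $j\le\sqrt N$, and call them $\mathcal F_1,\dots,\mathcal F_{k_0}$. Then $\log k_0=O(\ell)$. Let $\hat f_k$ attain the minimax root risk on $\mathcal F_k$ at noise level $(1+\varepsilon)^2\sigma$, up to a factor $1+\varepsilon$.

On these levels, changing $s,1/p,1/q$ by $O(1/N)$ changes the Besov norm by a factor $1+O(N^{-1/2})$. So some $\mathcal F_k\subseteq(1+\varepsilon)\mathcal F$ contains the truncation of $f$, which is within $\sigma$ of $f$. By scaling, $\hat f_k$ has root risk at most $(1+\varepsilon)^3\varphi$ on $\mathcal F_k$. By Markov's inequality, its loss there is at most $(1+\varepsilon)^4\varphi$ with probability at least $1-(1+\varepsilon)^{-2}$.

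By (10), the hypothesis of Lemma 4 holds at $g=\bar f$ with
$$\sigma_0=(1+\varepsilon)\sigma,\qquad t=(1+\varepsilon)^4\varphi+\delta_N+\sigma,\qquad H=\ell^2+2\delta_N^2/\sigma^2 .$$
The remainder in that lemma is $O(\sigma\ell+\delta_N)=o(\nu)$. It remains to project the resulting estimator onto $\mathcal F^*$. ∎

**Lemma 7 (Cleaning)** *Fix $0<\eta\le\varepsilon$, and let $x=\theta+\xi_W$. There are a constant $K$, and an event $\mathcal A$ and a vector $Z\in\mathbf R^W$ that are randomized functions of $x$, with the following properties.*

*(a) Let $\|\theta-\theta^\circ\|\le\delta_N/\sigma$. There are $\pi\in[0,1]$ and $\theta'$, with $|\theta_i'|\le|\theta_i^\circ|$ for all $i$, such that*
$$|P(\mathcal A\cap\{Z\in S\})-\pi Q_{\theta'}(S)|\le\eta\quad\text{for all measurable }S .$$
*If $\pi>0$, then $\|\theta'\|\le Kd^{1/4}$ and $\|\theta\|\le(1+\eta)\|\theta'\|+\eta d^{1/4}$.*

*(b) If $\|\theta\|=o(d^{1/4})$, then $P(\mathcal A^c)\le\eta$, and the total variation distance from the law of $Z$ to $Q_0$ tends to zero.*

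**Proof:** Put $c=(1+\eta)^{-1/2}$ and $b=c/(2+2c)<1/4$. We shall choose constants $K_0,A,\lambda,A_1,B$ in this order, with $A_1>A$ and $B\ge1$.

*The event $\mathcal A$.* Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=\min(e^{by^2},B)$. For a standard normal $\xi_0$, let $\Gamma(u)=E\Psi(u+\xi_0)-E\Psi(\xi_0)$. Then $\Gamma(0)=\Gamma'(0)=0$ and $1\le\Gamma''\le B$, and $\Gamma''$ is even and nondecreasing in $|u|$.

As $B\to\infty$, $\Gamma''(u)$ increases to $\sqrt{1+c}\;e^{cu^2/2}$. Given $A_1$, Dini's theorem lets us choose $B$ so that $\Gamma''(u)\ge\exp(c\min(u^2,A_1^2)/2)$ for all $u$. Integrating twice gives
$$\Gamma(u)\ge\tfrac12(1-c)^2u^2\,\Gamma''(cu)\ge\tfrac12(1-c)^2u^2\exp\big(c^3\min(u^2,A_1^2)/2\big).\tag{12}$$

Let $T=d^{-1/2}\sum_{i\in W}(\Psi(x_i)-E\Psi(\xi_0))$. Its mean is $t=d^{-1/2}\sum\Gamma(\theta_i)\ge\|\theta\|^2/(2\sqrt d)$. The derivative $\Psi'$ is $B$-Lipschitz and satisfies $|\Psi'(y)|\le|y|e^{by^2}$. The Gaussian Poincaré inequality therefore gives
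$$\operatorname{Var}T\le V+4B^2t/\sqrt d,\qquad V=2^{M+2}E\,\xi_0^2e^{2b\xi_0^2}<\infty .$$
The constant $V$ does not depend on $B$.

Let $U$ be independent and uniform on $[K_0,2K_0]$. Put
$$\mathcal A=\{T\le U\},\qquad\mathcal A'=\{t\le U\},\qquad\pi=P(\mathcal A').$$
If $t\le4K_0$, then $P(\mathcal A\triangle\mathcal A')\le E|T-t|/K_0\le\sqrt V/K_0+o(1)$. If $t>4K_0$, then $P(\mathcal A\triangle\mathcal A')\le P(T\le t/2)\le V/(4K_0^2)+o(1)$. We fix $K_0$ so that $P(\mathcal A\triangle\mathcal A')\le\eta/2$ for all $\theta$.

If $\pi=0$, part (a) follows with $\theta'=0$. If $\pi>0$, then $t\le2K_0$, and (12) gives
$$\sum_i\theta_i^2\exp\big(c^3\min(\theta_i^2,A_1^2)/2\big)\le K^2\sqrt d,\qquad K^2=\frac{4K_0}{(1-c)^2}.\tag{13}$$

*The vector $Z$.* Form $c^2x+\sqrt{1-c^4}\,\xi'_W$, which has mean $c^2\theta$ and unit variances. Give its coordinates random signs. Replace each coordinate outside $[-\lambda,\lambda]$ by an independent standard normal variable conditioned to lie outside $[-\lambda,\lambda]$. Finally, permute each level at random. The result is $Z$.

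Before the permutation, coordinate $i$ has density $1+\mathcal E_\lambda h_{c^2\theta_i}$. Here $\mathcal E_\lambda$ is the conditional expectation that averages over $\{|y|>\lambda\}$ and leaves a function unchanged on $[-\lambda,\lambda]$. It is a contraction, and $C_\lambda:=\sup_u\|\mathcal E_\lambda h_u\|$ is finite.

In terms of Hermite polynomials, $h_u=\sum_{l\ge1}u^{2l}He_{2l}/(2l)!$. So for $|u|\le A$ the map $u^2\mapsto h_u$ is Lipschitz, with some constant $C_A$, and the functions $h_u/u^2$ form a relatively compact set. Since $\mathcal E_\lambda$ converges strongly to the identity,
$$\vartheta(\lambda,A):=\sup_{0<|u|\le A}\|\mathcal E_\lambda h_u-h_u\|/u^2\to0\qquad(\lambda\to\infty).$$

Assume $\pi>0$, and put $\theta_i'=c^2\min(|\theta_i|,|\theta_i^\circ|)\,1_{|\theta_i|\le A}$. We split the sum
$$\Delta=\sum_i\|\mathcal E_\lambda h_{c^2\theta_i}-h_{\theta_i'}\|$$
according to whether $|\theta_i|\le A$, $A<|\theta_i|\le A_1$ or $|\theta_i|>A_1$. By (8), its terms are at most, respectively,
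$$\vartheta(\lambda,A)\theta_i^2+2C_A|\theta_i||\theta_i-\theta_i^\circ|,\qquad\theta_i^2e^{c^4\theta_i^2/2},\qquad C_\lambda\theta_i^2/A_1^2 .$$
Since $\|\theta-\theta^\circ\|=o(d^{1/4})$, inequality (13) yields
$$\Delta/\sqrt d\le K^2\big(\vartheta(\lambda,A)+e^{-c^3(1-c)A^2/2}+C_\lambda/A_1^2\big)+o(1).$$
Choosing $A$, then $\lambda$, then $A_1$ makes this as small as we please. Also $\sum\|h_{\theta_i'}\|\le K^2\sqrt d$, by (8) and (13).

Lemma 2, applied to each of the $2M+1$ levels, now shows that the law of $Z$ is within $\eta/2$ of $Q_{\theta'}$. Since $\mathcal A'$ is independent of $Z$, the first claim of (a) follows. By (13) we have $\|\theta'\|\le Kd^{1/4}$ and
$$\|\theta\|\le(1+\eta)\|\theta'\|+\|\theta-\theta^\circ\|+Ke^{-c^3A^2/4}d^{1/4}.$$
This completes (a), provided $A$ was taken large enough.

In case (b), $t\le B\|\theta\|^2/(2\sqrt d)\to0$, so $\mathcal A'$ is certain and $P(\mathcal A^c)\le\eta$. Moreover $\|\mathcal E_\lambda h_u\|\le\min(u^2e^{u^2/2},C_\lambda)\le C_\lambda'u^2$ for all $u$. Thus $\sum\|\mathcal E_\lambda h_{c^2\theta_i}\|=o(\sqrt d)$, and Lemma 2 applies with $a_i'=0$. ∎

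In Algorithm 1 we take $M$ and $C_1$ from Lemma 1, set $\Lambda=3C_1/\varepsilon^2$, and use Lemma 7 with $\eta=\Lambda^{-2}$.

**Proof of the coverage.** Let $f\in\mathcal F^*$. By Lemma 1, except with probability $2\varepsilon$,
$$\|(f-\tilde f^\circ)_{W^c}\|\le m,\qquad\|f-\tilde f\|\le\hat n(\tilde f)+C_1\nu .\tag{14}$$
When (14) holds, the ball of step 4(b) misses $f$ only if $\chi=0$.

Apply Lemma 7(a) with $\theta=\bar f_W/((1+\varepsilon)\sigma)$ and $\theta^\circ=f_W/((1+\varepsilon)\sigma)$. If $\pi>0$, then
$$\sigma\|\theta'\|\le K\nu,\qquad\|f_W\|\le(1+\varepsilon)^2\sigma\|\theta'\|+3\varepsilon\nu .$$
So when (14) holds, the ball of step 4(a) misses $f$ only if $r_m(\sigma Z)^2<m^2+\sigma^2\|\theta'\|^2$. Under $Q_{\theta'}$ this event has probability at most $\alpha'$, because every signed rearrangement of $\sigma\theta'$ within levels belongs to $\mathcal F^*$. If $\pi=0$, step 4(a) is used with probability at most $\eta$.

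The variable $m$ is independent of $(\mathcal A,Z,\chi)$. Given $m\le\Lambda\nu$, the failure events just described have total probability at most
$$(\pi\alpha'+\eta)+\alpha'(1-\pi+\eta)\le\alpha'+2\varepsilon .$$
Given $m>\Lambda\nu$, their probability is $\alpha'$. Hence the ball misses $f$ with probability at most $\alpha'+4\varepsilon=\alpha$.

**Proof of the size bounds.** For $\hat{\mathcal B}_N$ choose rules with $E_0r_m\le G_N(m,\alpha')+\varepsilon\nu$.

For $\hat{\mathcal B}_N^\gamma$ put $\rho_+=\rho_N(\alpha',\gamma-6\varepsilon)+\varepsilon\nu$. Take a test of level $\gamma-6\varepsilon$ with power $1-\alpha'$ at separation $\rho_+$. Let $r_m=\sqrt{m^2+\rho_+^2}$ if it accepts and $r_m=\infty$ if it rejects. This is an $(m,\alpha')$-rule.

Let $f\in\mathcal F$ and $\varphi_+=(1+\varepsilon)^4\varphi+3\varepsilon\nu$. Apply Lemma 6 to $f$ and to $f_{W^c}\in\mathcal F$. With Lemma 1 and the boundedness of $\mathcal F^*$, this gives nonnegative variables $\zeta,\zeta'$ such that
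$$m\le\varphi_++\zeta',\quad E\zeta'^2\le2\varepsilon^3\nu^2,\qquad\quad\hat n(\tilde f)+C_1\nu\le\varphi_++\zeta,\quad E\zeta^2\le9C_1^2\nu^2 .$$

Suppose first that $\varphi/\nu\to\infty$. The radius in step 4(a) is at most $C_\varepsilon\nu$, so $R\le\chi\varphi_++\zeta+C_\varepsilon\nu$. Thus $E_fR\le(1-\alpha')\varphi_++o(\varphi)$, and $R\le(1+\varepsilon)\varphi_+$ with probability tending to one.

Suppose now that $\varphi=O(\nu)$. By (6), Lemma 7(b) applies. Let $\mathcal C$ be the event that step 4(b) is used. Then $R\le R_1+\zeta1_{\mathcal C}$, where $R_1=R$ off $\mathcal C$ and $R_1=\chi\varphi_+$ on $\mathcal C$. We claim that
$$E\,\zeta1_{\mathcal C}\le3\varepsilon^2(\varphi_++\nu).\tag{15}$$
If $\varphi_+\ge\Lambda\nu/2$, this holds because $E\zeta\le3C_1\nu=\varepsilon^2\Lambda\nu$. Otherwise $P(\mathcal C)\le\eta+P(\zeta'>\Lambda\nu/2)\le9\Lambda^{-2}$, and (15) follows from the Cauchy–Schwarz inequality.

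Consider the mean size. The vector $Z$ is independent of $m$, its law is within $o(1)$ of pure noise, and the radius in step 4(a) is at most $C_\varepsilon\nu$. So for $m\le\Lambda\nu$,
$$E(R_1\mid m)\le(1+\varepsilon)^2\big(G_N(m,\alpha')+\varepsilon\nu\big)+4\varepsilon\nu+\eta\varphi_+ .$$
For $m>\Lambda\nu$ we have $E(R_1\mid m)=(1-\alpha')\varphi_+\le G_N(\varphi_+,\alpha')$. Also $G_N(m,\alpha')\le G_N(\varphi_+,\alpha')+\zeta'$. With (15) and Proposition 1 we obtain
$$E_fR\le G_N(\varphi,\alpha)+C\varepsilon(\varphi+\nu)\le(1+C\varepsilon)\,G_N(\varphi,\alpha).$$

Consider the quantile size. The test rejects at $\sigma Z$ with probability at most $\gamma-5\varepsilon$. Further, $P(\zeta'>\varepsilon\nu)\le2\varepsilon$, and by (15), $P(\zeta1_{\mathcal C}>\varepsilon(\varphi_++\nu))\le3\varepsilon$. So with probability at least $1-\gamma$,
$$R\le\sqrt{\varphi^2+\rho_N(\alpha-4\varepsilon,\gamma-6\varepsilon)^2}+C\varepsilon(\varphi+\nu).$$

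In both cases, Proposition 1 shows that the ratio of the size to its target in (3) has an upper limit, uniformly in $\mathcal F$, bounded by a quantity that tends to 1 as $\varepsilon\to0$. Exhaust the parameter set by compact sets, and let $\varepsilon_N\to0$ slowly enough. For the finitely many initial values of $N$, use any fixed ball containing $\mathcal F^*$. Proposition 3 supplies the matching lower bounds. ∎
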